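# The Exact Regularization at Which Stochastic Gradient Clipping Provably Trains Well-Conditioned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized gradient clipping, or $\delta$-GClip, keeps the step size of a clipped gradient method between $\eta\delta$ and $\eta$. With full gradients, every $\delta>0$ gives geometric convergence under the PL\* condition. We determine how large $\delta$ must be when the gradients come from mini-batches. For the squared loss and models whose tangent kernel is uniformly $\kappa$-conditioned, the threshold is the same at every batch size. No regularization is needed if $\kappa<11.44\ldots$, the fourth power of the tribonacci constant. Above this value the critical $\delta$ is $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$. For smaller $\delta$ the algorithm can be trapped at positive loss, although its mean update vanishes only at global minima. Under PL\* alone we find the exact threshold for single samples, and the critical batch size within a factor of two. Sufficiently wide networks are trained at every $\delta$, which neither PL\* nor kernel conditioning can explain.

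## 1 Introduction

Many convergence proofs for overparametrized models have two steps. One first shows that the tangent kernel stays well conditioned, which gives the PL\* inequality $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$. One then shows that the algorithm minimizes every smooth loss with this property. The plan works for gradient descent and for SGD (Bassily et al., 2018; Liu et al., 2022).

Tucat et al. (2024) extended it to gradient clipping by placing a floor $\eta\delta$ under the clipped step size. With full gradients, any $\delta>0$ makes their $\delta$-GClip train sufficiently wide and deep networks. Their stochastic theorem gives only approximate stationarity. It requires $\delta>1/3$, and it sends $\delta$ to $1$ as the accuracy improves. Their ResNet experiments, however, use mini-batches with $\delta\le10^{-3}$.

This leaves a natural question. *How large must the floor be for the hypotheses of the full-gradient proof to guarantee training with mini-batches?*

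### Summary of Results

Let $\mathcal L=\frac1n\sum_{i=1}^n\ell_i$. A *schedule* is a non-increasing sequence $\eta_t>0$, possibly constant.

**Definition 1 (Stochastic $\delta$-GClip).** For $\gamma>0$ and $\delta\in[0,1)$, put
$$h(s)=\min\{1,\max\{\delta,\gamma/s\}\},\qquad h(0)=1,\qquad \psi(g)=h(\|g\|)\,g .$$
The algorithm with batch size $b\le n$ is
$$w_{t+1}=w_t-\eta_t\,\psi(g_t),\qquad g_t=\frac1b\sum_{i\in S_t}\nabla\ell_i(w_t),$$
where the $S_t$ are independent uniform $b$-element subsets of $\{1,\dots,n\}$. Its *mean field* is $V(w)=\mathbb E[\psi(g_t)\mid w_t=w]$.

Standard clipping is the case $\delta=0$. Informally, our main result is the following.

*Apart from a boundary curve, stochastic $\delta$-GClip trains all models with a uniformly $\kappa$-conditioned tangent kernel exactly when*
$$\kappa<11.44\ldots\qquad\text{or}\qquad\delta>\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

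The failure differs from the familiar bias of clipping, because these models have no spurious fixed points. In our counterexample the kernel changes periodically along a closed loop. Different samples are clipped on different parts of the loop, and the progress made on each sample is undone while it is clipped.

We also treat a weaker hypothesis, PL\* alone, and a stronger one, the nearly constant kernel of a wide network.

### Organization

Section 2 states the results and Section 3 reviews earlier work. Section 4 proves the main theorem, and Section 5 lists what remains open. The appendices prove the other results.

**Notation.** Norms are Euclidean or spectral, $B(w_0,R)$ is a closed ball, $\mathbf 1$ is the all-ones vector, and $T_t=\sum_{s<t}\eta_s$. We use freely that $h$ is positive and non-increasing, that $\delta\le h\le1$, that $sh(s)$ is non-decreasing, and that $\psi$ is $1$-Lipschitz.

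## 2 The Main Results

**Definition 2.** The algorithm *trains* a problem if for every $w_0$ and $p\in(0,1)$ there are $\bar\eta,c,C>0$ such that, for every schedule with $\eta_0\le\bar\eta$, with probability at least $1-p$,
$$\mathcal L(w_t)\le Ce^{-cT_t}\quad\text{for all }t. \tag{1}$$
It is *trapped* if there are $\bar\eta,c>0$ and a non-empty open set of initial points from which, for every schedule with $\eta_0\le\bar\eta$ and every $T$,
$$\mathbb P\big(\mathcal L(w_t)\ge c\text{ for all }t\le T\big)\ge1-\sum_{t\le T}e^{-c/\eta_t}.$$

At a constant step size $\eta$, a trap lasts for a time exponential in $1/\eta$. With $\eta_t=\eta/\sqrt{t+1}$, it lasts forever with probability tending to one as $\eta\to0$. So the two properties exclude each other.

### 2.1 Theory for Well-Conditioned Tangent Kernels

**Definition 3.** Let $e(w)=\mathcal F(w)-y\in\mathbb R^n$ be the residual vector of a $C^2$ model, and let $\ell_i=\frac12e_i^2$. The tangent kernel is $K=JJ^\top$, where $J=De$. The model is *$\kappa$-conditioned* if $e$ has bounded second derivatives and, for some $\lambda>0$,
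$$\lambda I\preceq K(w)\preceq\kappa\lambda I\quad\text{for all }w.$$

**Theorem 2.1 (The exact floor for well-conditioned models).** *Fix $\kappa\ge1$, $\gamma>0$, $\delta\in[0,1)$ and a batch size $b$. Put $r=\min\{\sqrt\kappa,1/\delta\}$, with $1/0=\infty$.*

1. *If $(\sqrt r-1)(\sqrt\kappa-1)<2$, stochastic $\delta$-GClip trains every $\kappa$-conditioned model.*
2. *If $(\sqrt r-1)(\sqrt\kappa-1)>2$, it is trapped on some $\kappa$-conditioned model.*

For $r=\sqrt\kappa$ and $x=\kappa^{1/4}$, equality reads $x^3=x^2+x+1$. The real root is the tribonacci constant $1.8392\ldots$, whose fourth power is $\kappa_*=11.4445\ldots$. The critical floor is therefore
$$\delta_*(\kappa)=\begin{cases}0,&\kappa<\kappa_*,\\[1mm] \Big(\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,&\kappa>\kappa_*.\end{cases}$$
It jumps from $0$ to about $0.296$ at $\kappa_*$. It is about $0.67$ at $\kappa=100$ and $0.96$ at $\kappa=10^4$.

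**Remark.** On a $\kappa$-conditioned model, $V=J^\top De$ with $D$ a positive diagonal matrix, so $V$ vanishes only at zero loss. Unclipped SGD trains all these models, and so does full-batch $\delta$-GClip. The trap needs both sampling and clipping. No fixed batch size removes it, although the number of samples in the counterexample grows with $b$.

### 2.2 Theory for PL\* Losses

A *$(\beta,\mu)$-problem* is a finite sum of non-negative $\beta$-smooth functions $\ell_i$ with $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$ everywhere.

**Theorem 2.2 (The floor under PL\* alone).** *Fix $0<\mu\le2\beta$, $\gamma>0$, $\delta\in[0,1)$ and $b$, and put*
$$\chi=\Big(\frac{2\beta}{\mu}-1\Big)\Big(\frac{1-\delta}{1+\delta}\Big)^2 .$$

1. *If $\chi<b$, stochastic $\delta$-GClip trains every $(\beta,\mu)$-problem.*
2. *If $\chi>2b-1$, it is trapped on a one-dimensional $(\beta,\mu)$-problem.*

For $b=1$ the bounds meet, and the threshold is $\beta/\mu=(1+\delta^2)/(1-\delta)^2$. The same proof gives the exact worst-case error floor without PL\*.

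**Corollary 2.3.** *Let $\mathcal L\ge0$ be $\beta$-smooth, and run $\delta$-GClip at a small constant step size $\eta$ with unbiased gradients of variance at most $\sigma^2$.*

1. *If $\epsilon>\sigma\frac{1-\delta}{1+\delta}$, then for every $\gamma$ the expected time to reach $\|\nabla\mathcal L\|\le\epsilon$ is $O(1/\eta)$.*
2. *If $\epsilon<\sigma\frac{1-\delta}{1+\delta}$, there are $\gamma$, an initial point, and a quadratic problem with noise bounded by $\sigma$, for which this time exceeds $e^{c/\eta}$ with probability tending to one as $\eta\to0$.*

So $1-\delta$ may be of order $\epsilon/\sigma$. The bound of Tucat et al. (2024), which concerns $\min_t\mathbb E\|\nabla\mathcal L(w_t)\|^2$, takes $1-\delta$ of order $(\epsilon/\sigma)^2$.

### 2.3 Theory for Wide and Deep Networks

**Theorem 2.4 (A nearly constant kernel needs no floor).** *Fix $n,b,\gamma$, numbers $0<\lambda\le\Lambda$ and $E_0>0$, and $p\in(0,1)$. There are $R,\varepsilon,\bar\eta,c,C>0$, depending only on these, with the following property. Suppose that*
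$$\lambda I\preceq K(w_0)\preceq\Lambda I,\qquad\|e(w_0)\|\le E_0,\qquad\max_i\|\nabla^2e_i\|\le\varepsilon\ \text{ on }B(w_0,R).$$
*Then (1) holds with probability at least $1-p$, for every $\delta\in[0,1)$ and every schedule with $\eta_0\le\bar\eta$.*

By the results recalled in Section 3, this covers sufficiently wide smooth networks of any depth whose limiting kernel is positive definite. The proof is a routine linearization. We include it for contrast with Theorems 2.1 and 2.2, which show that at small $\delta$ its conclusion does not follow in general from kernel conditioning or from PL\*.

## 3 Related Works

**Literature Review of the Bias of Clipping.** Chen et al. (2020) showed that clipped SGD can miss the stationary points of the loss. Koloskova et al. (2023) determined the resulting error floor, $\min\{\sigma,\sigma^2/\gamma\}$, up to constants. Song et al. (2021) showed that on convex generalized linear models clipping minimizes a Huberized loss. Our Lyapunov function for Theorem 2.1 is of that kind, and our one-dimensional examples start from two-point noise as in the first two papers.

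**Literature Review of Clipping Under Interpolation.** The closest positive result is due to Lobanov and Koloskova (2026). They prove that clipped SGD has no error floor under the strong growth condition $\mathbb E_i\|\nabla\ell_i\|^2\le\rho\|\nabla\mathcal L\|^2$, provided $b\ge72(\rho-1)$. They allow $(L_0,L_1)$-smooth losses, which we do not treat. For smooth losses, inequality (7) below needs only $b>\rho-1$ at $\delta=0$. Theorem 2.2 shows that this is necessary up to a factor of two, and gives the dependence on $\delta$.

Bu et al. (2023) observed that per-sample clipping multiplies the tangent kernel by a positive diagonal matrix, so that the loss need not decrease monotonically. This is the closest precursor of Theorem 2.1. We know of no earlier result that decides when such a product prevents training.

**Review of the PL\* Condition and Wide Networks.** Liu et al. (2022) derived PL\* for wide networks from kernel conditioning, using the following estimate.

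**Theorem 3.1 (Liu et al., 2020).** *Consider a fully connected network in the NTK parametrization, with $L$ hidden layers of width $m$, a linear output layer, twice differentiable activations with bounded first and second derivatives, and standard Gaussian initialization. For a fixed input and radius $R\ge1$, with high probability the Hessian of the output has norm $\tilde O(R^{3L}/\sqrt m)$ throughout $B(w_0,R)$.*

As $m\to\infty$, the initial outputs are bounded in probability and $K(w_0)$ converges to a deterministic kernel (Jacot et al., 2018; Yang, 2020). When that kernel is positive definite, the hypotheses of Theorem 2.4 follow.

**Review of the Tools Used.** The condition $(\sqrt r-1)(\sqrt\kappa-1)<2$ is the classical criterion for positivity of a symmetrized product of two positive definite matrices (Strang, 1962; Nicholson, 1979). What we add is the value of $r$ and the construction of a trap when the criterion fails. The construction borrows the corrugations of convex integration (Nash, 1954; Gromov, 1986). Lemma A.1 is an analogue, for clipping, of the mean–median inequality of Hotelling and Solomons (1932).

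## 4 Proof of the Main Result

### 4.1 Preparatory Lemmas

The first two lemmas are standard martingale arguments. We write $w^+$ for the result of one step of size $\eta$ from $w$.

**Lemma 4.1.** *Let $\Phi\ge0$, $p\in(0,1)$, $c\bar\eta\le1$ and $R=\frac{4C}{c}\sqrt{\Phi(w_0)/p}$. Suppose that*
$$\mathbb E\,\Phi(w^+)\le(1-c\eta)\Phi(w),\qquad\|w^+-w\|\le C\eta\sqrt{\Phi(w)}$$
*whenever $\eta\le\bar\eta$, $w\in B(w_0,R)$ and $\Phi(w)\le\Phi(w_0)/p$. If $\eta_0\le\bar\eta$, then with probability at least $1-p$ we have $\Phi(w_t)\le p^{-1}\Phi(w_0)e^{-cT_t}$ for all $t$.*

**Lemma 4.2.** *Let $\mathcal X$ be a closed set that no step with $\eta\le1$ can leave. Let $U$ be Lipschitz, and let $u_0<u_1$ be such that $\mathcal X\cap\{U\le u_1\}$ is compact. Suppose that $U$ is $C^2$ near the shell $\mathcal X\cap\{u_0\le U\le u_1\}$, and that $\langle\nabla U,V\rangle>0$ on the shell. Then there are $c,\bar\eta>0$ such that, for $w_0\in\mathcal X\cap\{U<u_0\}$ and $\eta_0\le\bar\eta$,*
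$$\mathbb P\big(U(w_t)>u_1\text{ for some }t\le T\big)\le\sum_{t\le T}e^{-c/\eta_t}.$$

For $k\ge1$, put $\alpha_k=\arccos\frac{2\sqrt k}{k+1}$.

**Lemma 4.3.** *If $A\succ0$ has condition number at most $k$, the angle between $x$ and $Ax$ is at most $\alpha_k$. Equality holds if $x=x_1+x_2$, where $x_1,x_2$ are eigenvectors with eigenvalues in the ratio $1:k$ and $\|x_1\|^2=k\|x_2\|^2$. Moreover, $\alpha_r+\alpha_\kappa-\frac\pi2$ has the sign of $(\sqrt r-1)(\sqrt\kappa-1)-2$.*

For a kernel matrix $K$, define $\omega(K)\in\mathbb R^n$ by $\omega_i(K)=h(\gamma\sqrt{K_{ii}})$. These are the clipping factors of the single samples when every residual equals $\gamma$. The next two lemmas assume $(\sqrt r-1)(\sqrt\kappa-1)>2$, which forces $\kappa>11$.

**Lemma 4.4 (A loop of kernels with no net progress).** *For all large $n$ and every $\zeta>0$, there are smooth $1$-periodic maps $v(s)\in\mathbb R^n$ and $N(s)\in\mathbb R^{n\times n}$ such that, with $K=vv^\top+NN^\top$,*
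$$I\preceq K\preceq\kappa I,\qquad\|v\|^2\le\kappa-1,\qquad\int_0^1v(s)\,ds=0,\qquad\|N^\top\omega(K)\|\le\zeta .$$

**Lemma 4.5 (A model that realizes the loop).** *For every $\varepsilon_0\in(0,1)$ there are $n$, a smooth map $G:\mathbb R^{2n+2}\to\mathbb R^n$ with bounded second derivatives, a circle $\mathcal C$, and a number $a_0>0$ smaller than its radius, with the following properties. Write $J=DG$ and $U=\operatorname{dist}(\cdot,\mathcal C)$. The spectrum of $JJ^\top$ lies in $[1-\varepsilon_0,\kappa+\varepsilon_0]$ everywhere, and*
$$\big\langle\nabla U,\;J^\top\omega(JJ^\top)\big\rangle>0\quad\text{on }\{a_0/2\le U\le a_0\}. \tag{2}$$

The proofs are in Section 4.3.

### 4.2 Proof of Theorem 2.1

**Part 1.** Let $e_S$ be $e$ with its entries outside $S$ set to zero. The batch gradient is $g_S=J^\top e_S/b$. With $A=\sqrt{\kappa\lambda}/b$,
$$A\|e_S\|/\sqrt\kappa\le\|g_S\|\le A\|e_S\|.$$
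The monotonicity of $h$ and of $sh(s)$, together with $\delta\le h\le1$, gives
$$1\le\frac{h(\|g_S\|)}{h(A\|e_S\|)}\le r. \tag{3}$$

Let $H(s)=\int_0^sth(t)\,dt$ and $\Psi(e)=A^{-2}\,\mathbb E_S\,H(A\|e_S\|)$. Then
$$\partial_i\Psi=e_i\,\mathbb E\big[1_{i\in S}\,h(A\|e_S\|)\big].$$
The mean field is
$$V=b^{-1}J^\top u,\qquad u_i=e_i\,\mathbb E\big[1_{i\in S}\,h(\|g_S\|)\big].$$
By (3), $u=D\nabla\Psi$ for a diagonal matrix with $I\preceq D\preceq rI$.

Lemma 4.3 bounds the angle between $\nabla\Psi$ and $u$ by $\alpha_r$, and the angle between $u$ and $Ku$ by $\alpha_\kappa$. It also gives $\alpha_r+\alpha_\kappa<\pi/2$. Put $\Phi=\Psi\circ e$. Since $\|Ku\|\ge\lambda\|\nabla\Psi\|$,
$$\langle\nabla\Phi,V\rangle=\frac1b\langle\nabla\Psi,Ku\rangle\ge\frac\lambda b\cos(\alpha_r+\alpha_\kappa)\,\|\nabla\Psi\|^2. \tag{4}$$

The function $\Psi$ is coercive, so $e$ is bounded on $\{\Phi\le\Phi(w_0)/p\}$. On this set the factors $h(A\|e_S\|)$ have a positive lower bound. Hence $\Phi$, $\|\nabla\Psi\|^2$ and $\mathcal L$ are all comparable to $\|e\|^2$ there, and a step has length $O(\eta\sqrt\Phi)$.

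Along such a step $\nabla\Phi$ is Lipschitz with a uniform constant, because $\nabla\Psi$ and $J$ are Lipschitz and bounded there. So (4) yields
$$\mathbb E\,\Phi(w^+)\le(1-2c\eta+C\eta^2)\,\Phi(w)$$
for some $c,C>0$. Lemma 4.1 applies when $\bar\eta$ is small, and gives (1).

**Part 2.** By continuity, the strict inequality also holds for some $\kappa'<\kappa$ and its corresponding $r$. Apply Lemma 4.5 to $\kappa'$, with $\varepsilon_0$ so small that $(\kappa'+\varepsilon_0)/(1-\varepsilon_0)\le\kappa$.

Define a model with $n'>n$ samples and parameters $(w,w')\in\mathbb R^{2n+2}\times\mathbb R^{n'-n}$ by
$$e(w,w')=\big(b\gamma\mathbf 1+\varepsilon G(w/\varepsilon),\;w'\big).$$
Its kernel is $\operatorname{diag}(JJ^\top,I)$, where $J=DG(w/\varepsilon)$. So the model is $\kappa$-conditioned for every $\varepsilon>0$.

Call the first $n$ samples *active*. A step with $\eta\le1$ multiplies each $w'_j$ by a number in $[0,1]$. It therefore cannot leave $\mathcal X=\{\|w'\|_\infty\le\varepsilon\}$. On the compact set $\mathcal X\cap\{U(w/\varepsilon)\le a_0\}$ there are three kinds of batches. The implied constants below depend only on $G$, $b$ and $\gamma$.

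- A batch with no active sample does not move $w$.
- The batch has $i$ as its only active sample with probability $\frac b{n'}(1+O(1/n'))$. Its gradient is then $\gamma\nabla G_i+O(\varepsilon)$, so its clipped gradient is $\gamma\,\omega_i(JJ^\top)\nabla G_i+O(\varepsilon)$.
- The batch has several active samples with probability $O(1/n'^2)$. Its gradient is then $O(1)$.

The $w$-component of the mean field is thus
$$\frac{b\gamma}{n'}\Big(J^\top\omega(JJ^\top)+O(\varepsilon)+O(1/n')\Big).$$
By (2) and compactness, Lemma 4.2 applies to $U(w/\varepsilon)$ with $u_0=a_0/2$ and $u_1=a_0$, once $\varepsilon$ is small and $n'$ is large.

While $U(w/\varepsilon)\le a_0$, every active residual equals $b\gamma+O(\varepsilon)$, so the loss has a positive lower bound. The admissible initial points contain an open set. Hence the algorithm is trapped. ∎

### 4.3 Proofs of the Lemmas

**Proof of Lemma 4.1.** Put $Z_t=e^{cT_t}\Phi(w_t)$, and let $\tau$ be the first time that $Z_t>Z_0/p$. Since $c\eta_t\le1$, the path up to time $\tau$ has length at most
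$$C\sqrt{Z_0/p}\,\sum_t\eta_te^{-cT_t/2}\le C\sqrt{Z_0/p}\;e^{1/2}\int_0^\infty e^{-cs/2}\,ds\le R.$$
So the hypotheses apply at every $t<\tau$. As $e^{c\eta}(1-c\eta)\le1$, the process $Z_{t\wedge\tau}$ is a non-negative supermartingale. Its maximal inequality gives $\mathbb P(\tau<\infty)\le p$. ∎

**Proof of Lemma 4.2.** By compactness, $\langle\nabla U,V\rangle\ge a>0$ on the shell. Put $X_j=\langle\nabla U(w_j),V(w_j)-\psi(g_j)\rangle$ when $w_j$ is in the shell, and $X_j=0$ otherwise. These are martingale differences bounded by a constant $C$. For small $\bar\eta$, a step from the shell satisfies
$$U(w_{j+1})-U(w_j)\le\eta_j(X_j-a/2).$$
We may also assume that a step from $\mathcal X\cap\{U\le u_1\}$ changes $U$ by at most $\Delta=(u_1-u_0)/2$.

Suppose that $U$ first exceeds $u_1$ at time $t$, and let $s-1$ be the last earlier time at which $U<u_0$. Then
$$\sum_{j=s}^{t-1}\eta_j(X_j-a/2)\ge\Delta.$$
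For fixed $s$, multiply this sum by $a/(C^2\eta_s)$ and exponentiate. By Hoeffding's lemma and $\eta_j\le\eta_s$, the result is a supermartingale in $t$. So the sum ever reaches $\Delta$ with probability at most $e^{-a\Delta/(C^2\eta_s)}$. A union bound over $s\le T$ finishes the proof. ∎

**Proof of Lemma 4.3.** The bound is Kantorovich's inequality, $\langle x,Ax\rangle\ge\frac{2\sqrt k}{k+1}\|x\|\|Ax\|$. The equality case follows by substitution.

Since $\tan\alpha_k=(k-1)/(2\sqrt k)$, the number $\alpha_r+\alpha_\kappa-\pi/2$ has the sign of
$$(r-1)(\kappa-1)-4\sqrt{r\kappa}=\big[(\sqrt r-1)(\sqrt\kappa-1)-2\big]\big[\sqrt{r\kappa}+\sqrt r+\sqrt\kappa-1\big].$$
The second factor is positive. ∎

**Proof of Lemma 4.4.** For $K\succ0$ and $\omega\ne0$, put
$$q=\frac{K^{1/2}\omega}{\|K^{1/2}\omega\|},\qquad v=K^{1/2}q=\frac{K\omega}{\sqrt{\omega^\top K\omega}},\qquad N=K^{1/2}(I-qq^\top). \tag{5}$$
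Then $K=vv^\top+NN^\top$ and $N^\top\omega=0$.

*Step 1: a path of kernels.* Choose $Q\subset\{1,\dots,n\}$ of size $\lfloor rn/(r+1)\rfloor$. Let $\mathcal P$ be the plane of vectors that are constant on $Q$ and constant off $Q$. Let $\omega^*\in\mathcal P$ equal $1/r$ on $Q$ and $1$ elsewhere. By Lemma 4.3, the angle between $\mathbf 1$ and $\omega^*$ tends to $\alpha_r$ as $n\to\infty$.

Choose the unit vector $z\in\mathcal P$ with $\langle z,\omega^*\rangle=\|\omega^*\|/\sqrt{\kappa+1}$ that lies on the opposite side of the line $\mathbb R\omega^*$ from $\mathbf 1$. Let $\Pi$ be the orthogonal projector onto the vectors supported on $Q$ with zero sum. For $\tau_1,\tau_2\in[0,1]$, put
$$K_{\tau_1,\tau_2}=I+(\kappa-1)\big(\tau_1zz^\top+\tau_2\Pi\big).$$
Since $\Pi$ vanishes on $\mathcal P$, the spectrum lies in $[1,\kappa]$. The diagonal belongs to $\mathcal P$, and its entries are $1+(\kappa-1)\tau_2\,1_{i\in Q}+O(1/n)$.

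Follow the path $(\tau_1,\tau_2):(1,1)\to(0,1)\to(0,0)$, and use $\omega=\omega(K)$ in (5). On the first leg, $\omega(K)=\omega^*+O(1/n)$ entrywise. For large $n$ we obtain four facts.

- At $(1,1)$, the matrix $K$ turns $\omega^*$ away from $\mathbf 1$ by the angle $\alpha_\kappa$. The angle between $\mathbf 1$ and $v$ tends to $\alpha_r+\alpha_\kappa>\pi/2$, so $\langle\mathbf 1,v\rangle<0$.
- On the first leg, $\|v\|^2=\frac{k^2+\kappa}{k+\kappa}+o(1)$, where $k=1+(\kappa-1)\tau_1$. The fraction is convex in $k$ and at most $(\kappa+1)/2$ at both endpoints. So $\|v\|^2<\kappa-1$.
- On the second leg, $K$ is the identity on $\mathcal P$, so $\|v\|=1$.
- At $(0,0)$ we have $K=I$ and $\langle\mathbf 1,v\rangle>0$.

*Step 2: smoothing.* Replace $k\mapsto h(\gamma\sqrt k)$ by a smooth uniform approximation on $[1,\kappa]$, and use the resulting weights $\tilde\omega(K)$ in (5). The strict inequalities above persist if the approximation is close. We can also ensure
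$$\|N^\top\omega(K)\|\le\sqrt\kappa\,\|\omega(K)-\tilde\omega(K)\|\le\zeta.$$

*Step 3: closing the loop.* Travel smoothly along the path from $I$ to $K_{1,1}$ and back, resting at the corner and at both ends. Repeat this trip for each of the $n$ cyclic shifts of the coordinates.

The map $K\mapsto v$ commutes with permutations. So the integral of $v$ over the whole loop is shift invariant, and hence a multiple of $\mathbf 1$. A longer rest at $K_{1,1}$ and its shifts decreases the multiple without bound, and a longer rest at $I$ increases it without bound. Choose the resting times to make it zero, and rescale the period to $1$. ∎

**Proof of Lemma 4.5.** Fix $n\ge5\kappa^{3/2}$ large enough for Lemma 4.4, and then a small $\zeta\le n^{-1/2}$. Take $v,N,K$ from that lemma. The primitive $\varphi(s)=\int_0^sv$ is periodic.

*Step 1: the model.* Choose a small $a_1>0$, put $a_0=a_1e^{-2/\zeta}$, and choose a large $R$ with $2\pi R\in\mathbb N$. Write points of $\mathbb R^2\times\mathbb R^n\times\mathbb R^n$ as
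$$\Big((R+\xi)\cos\tfrac sR,\ (R+\xi)\sin\tfrac sR,\ x,\ x'\Big).$$
Let $\mathcal C=\{\xi=0,\ x=x'=0\}$, so that $U=\|(\xi,x,x')\|$. Choose three smooth functions.

- A cutoff $\phi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$.
- An angle $\theta$, equal to $0$ on $[0,a_0]$ and to $\pi/2$ on $[a_1,\infty)$, with $|t\theta'(t)|\le\zeta$. This is possible because $\log(a_1/a_0)=2/\zeta$.
- A groove $\Gamma$ with $0\le\Gamma'\le\zeta$, where $\Gamma'$ is supported in $[a_0/4,2a_0]$ and equals $\zeta$ on $[a_0/2,a_0]$.

Define
$$G=\phi(\xi/\sqrt R)\,\varphi(s)+\cos\theta(U)\,N(s)x+\sin\theta(U)\,x'+\Gamma(U)\mathbf 1 .$$
This map is smooth. Indeed, $\theta(U)$ and $\Gamma(U)$ are constant near $\mathcal C$, and $G-x'$ is constant near the singular set $\xi=-R$ of the coordinates. Outside a compact set, $G-x'$ is a constant plus a compactly supported smooth function of the first two Cartesian coordinates. So the second derivatives are bounded.

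*Step 2: the kernel.* In the orthonormal frame of the coordinates $(s,\xi,x,x')$,
$$J=\big[\,\phi v,\ \ 0,\ \ \cos\theta\,N,\ \ \sin\theta\,I\,\big]+E,\qquad\|E\|\le\zeta(\sqrt\kappa+1+\sqrt n)+O(a_1+R^{-1/2}).$$
The terms in $\zeta$ come from $\theta'$ and $\Gamma'$. The term $O(a_1)$ comes from $N'(s)x$. The term $O(R^{-1/2})$ comes from $\phi'$ and the metric factor $R/(R+\xi)$. The implied constants depend only on the loop and on $\phi$.

The leading matrix has Gram matrix
$$\cos^2\theta\;K+\sin^2\theta\,(I+vv^\top)\quad\text{if }U\le a_1,\qquad\quad I+\phi^2vv^\top\quad\text{if }U\ge a_1 .$$
Both have spectrum in $[1,\kappa]$, because $\|v\|^2\le\kappa-1$. Taking first $\zeta$ and then $a_1$ and $1/R$ small gives the spectral claim.

*Step 3: the inward drift.* On the shell $a_0/2\le U\le a_0$, put $\hat x=x/U$, so that $\|\hat x\|\le1$. There
$$J=[\,v,0,N,0\,]+\zeta\,\mathbf 1\,\nabla U^\top+O(a_0),\qquad J\,\nabla U=N\hat x+\zeta\mathbf 1.$$
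It follows that
$$(JJ^\top)_{ii}=K_{ii}+2\zeta(N\hat x)_i+\zeta^2+O(a_0).$$
The function $k\mapsto h(\gamma\sqrt k)$ is $\frac12$-Lipschitz, and $\|N\|\le\sqrt\kappa$. Writing $\omega=\omega(JJ^\top)$, we get for small $a_1$
$$\|\omega-\omega(K)\|\le\zeta\sqrt\kappa+\tfrac12\zeta^2\sqrt n+O(a_0)\le\zeta(\sqrt\kappa+1).$$
Together with $\|N^\top\omega(K)\|\le\zeta$, this gives
$$\langle N\hat x,\omega\rangle\ge-\zeta-\zeta\sqrt\kappa(\sqrt\kappa+1)\ge-2\kappa\zeta.$$
Finally, $JJ^\top\preceq2\kappa I$ implies $\omega_i\ge(2\kappa)^{-1/2}$. Therefore
$$\langle\nabla U,J^\top\omega\rangle=\langle N\hat x+\zeta\mathbf 1,\omega\rangle\ge\zeta\Big(\frac n{\sqrt{2\kappa}}-2\kappa\Big)>0.\qquad∎$$

## 5 Conclusion

With full gradients, every positive floor makes $\delta$-GClip converge under PL\*. With mini-batches of a fixed size, a guarantee based only on PL\* or on kernel conditioning needs a floor that tends to $1$ as the conditioning worsens. For kernel conditioning we have found this floor exactly.

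We have not treated equality in the thresholds. For $b>1$, Theorem 2.2 leaves the range $b\le\chi\le2b-1$ open. Our trapped models are constructed for the purpose and are not standard networks. It would be interesting to know whether a standard architecture can be trapped in the same way once its kernel is free to move.

## References

- R. Bassily, M. Belkin, S. Ma (2018). On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564.
- Z. Bu, H. Wang, Z. Dai, Q. Long (2023). On the convergence and calibration of deep learning with differential privacy. *TMLR*.
- X. Chen, Z. S. Wu, M. Hong (2020). Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*.
- M. Gromov (1986). *Partial Differential Relations*. Springer.
- H. Hotelling, L. M. Solomons (1932). The limits of a measure of skewness. *Ann. Math. Statist.* 3.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
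- A. Koloskova, H. Hendrikx, S. U. Stich (2023). Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*.
- C. Liu, L. Zhu, M. Belkin (2020). On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*.
- C. Liu, L. Zhu, M. Belkin (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59.
- A. Lobanov, A. Koloskova (2026). Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800.
- J. Nash (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60.
- D. W. Nicholson (1979). Eigenvalue bounds for $AB+BA$, with $A$, $B$ positive definite matrices. *Linear Algebra Appl.* 24.
- S. Song, T. Steinke, O. Thakkar, A. Thakurta (2021). Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.
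- W. G. Strang (1962). Eigenvalues of Jordan products. *Amer. Math. Monthly* 69.
- M. Tucat, A. Mukherjee, P. Sen, M. Sun, O. Rivasplata (2024). Regularized gradient clipping provably trains wide and deep neural networks. arXiv:2404.08624.
- G. Yang (2020). Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

## A Proofs for PL\* Losses

We first prove a more general fact: on average, clipping is close to multiplication by a single scalar. Put
$$\vartheta=\frac{1-\delta}{\sqrt{2(1+\delta^2)}},\qquad\text{so that}\qquad\vartheta^{-2}=1+\Big(\frac{1+\delta}{1-\delta}\Big)^2 .$$

**Lemma A.1.** *Let $g$ be a random vector with $M^2=\mathbb E\|g\|^2\in(0,\infty)$. There is a number $\bar h\ge h(M)/2$ such that*
$$\mathbb E\|\psi(g)-\bar hg\|\le\bar h\,\vartheta M.$$
*Moreover, $\mathbb E\|\psi(g)\|^2\le2h(M)^2M^2$.*

**Proof.** Put $k(s)=\frac12(s/M+M/s)$. We claim that for all $s,s'>0$,
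$$h(s)\big(1-\vartheta k(s')\big)\le h(s')\big(1+\vartheta k(s)\big). \tag{6}$$
This is clear unless $t=h(s')/h(s)<1$. In that case $s<s'$ and $t\ge\max\{\delta,s/s'\}$. The AM–GM inequality gives
$$tk(s)+k(s')\ge\sqrt{(ts+s')\Big(\frac ts+\frac1{s'}\Big)}=\sqrt{1+t^2+t\Big(\frac s{s'}+\frac{s'}s\Big)}\ge\sqrt{2(1+t^2)} .$$
The function $(1-t)/\sqrt{2(1+t^2)}$ decreases on $[0,1]$, and $t\ge\delta$. Hence $1-t\le\vartheta\,(tk(s)+k(s'))$, which is (6).

Let $\bar h=\sup_sh(s)/(1+\vartheta k(s))$. Taking $s=M$ shows that $\bar h\ge h(M)/2$. By the definition and (6), $|h(s)-\bar h|\le\bar h\vartheta k(s)$ for all $s>0$. Therefore
$$\|\psi(g)-\bar hg\|\le\tfrac12\bar h\vartheta\big(\|g\|^2/M+M\big),$$
and we take expectations. The last assertion follows from $\|\psi(g)\|\le h(M)\max\{M,\|g\|\}$. ∎

Now let $\mathcal L$ be $\beta$-smooth and let $g$ be an unbiased gradient at $w$. Suppose that $M^2\le\bar\rho\,\|\nabla\mathcal L(w)\|^2$ and that $a=1-\vartheta\sqrt{\bar\rho}>0$. The lemma gives
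$$\langle\nabla\mathcal L,\mathbb E\psi(g)\rangle\ge\bar h\,\|\nabla\mathcal L\|\big(\|\nabla\mathcal L\|-\vartheta M\big)\ge\tfrac a2h(M)\|\nabla\mathcal L\|^2.$$
The second-order term in the smoothness inequality is at most $\beta\eta^2h(M)\bar\rho\|\nabla\mathcal L\|^2$. So for $\eta\le a/(4\beta\bar\rho)$,
$$\mathbb E\,\mathcal L(w^+)\le\mathcal L(w)-\tfrac14a\,\eta\,h(M)\,\|\nabla\mathcal L(w)\|^2. \tag{7}$$

### A.1 Proof of Theorem 2.2

**Part 1.** Non-negativity and smoothness give $\|\nabla\ell_i\|^2\le2\beta\ell_i$. Hence
$$\mathbb E_i\|\nabla\ell_i\|^2\le2\beta\mathcal L\le\frac{2\beta}{\mu}\|\nabla\mathcal L\|^2.$$
Averaging over a batch divides the variance by at least $b$. So we may take $\bar\rho=1+(2\beta/\mu-1)/b$, and then $a>0$ is equivalent to $\chi<b$.

On $\{\mathcal L\le\mathcal L(w_0)/p\}$ we have $h(M)\ge h\big(\sqrt{2\beta\mathcal L(w_0)/p}\,\big)>0$ and $\|g\|\le\sqrt{2\beta n\mathcal L}$. By (7) and PL\*, Lemma 4.1 applies with $\Phi=\mathcal L$.

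**Part 2.** By rescaling the losses and $\gamma$, we may take $\beta=1$.

*Step 1: a family of PL\* problems.* For $x,y>0$, define the non-negative $1$-smooth functions
$$\ell^+(w)=\tfrac12(w+y)_+^2,\qquad\ell^-(w)=\begin{cases}\frac12(w-x)^2,&w\ge0,\\ x^2-\frac12(w+x)^2,&-2x\le w\le0,\\ \frac12(w+3x)_+^2,&w\le-2x.\end{cases}$$
Let a fraction $f\le\frac12$ of the samples have loss $\ell^+$, and the rest $\ell^-$. Assume that $m=\mathcal L'(0)=fy-(1-f)x$ is positive, and put $\mu_0=m^2/\mathcal L(0)$. Then $\mu_0\le2f$ and
$$\frac2{\mu_0}-1=\frac{f(1-f)(x+y)^2}{m^2}. \tag{8}$$
The loss is $\mu_0$-PL\* on the whole line:

- On $[0,\infty)$, the function $(\mathcal L')^2-\mu_0\mathcal L$ starts at $0$ and has derivative $(2-\mu_0)\mathcal L'>0$.
- On $[-2x,0]$, $\mathcal L$ is concave because $f\le\frac12$. So $\mathcal L'\ge m$ and $\mathcal L\le\mathcal L(0)$ there.
- On $(-\infty,-2x]$, each sample loss has $\ell'=\sqrt{2\ell}$. So $(\mathcal L')^2\ge2f\mathcal L$.

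*Step 2: balancing the mean field.* Put $x=\gamma$ and $y=\gamma(Ab-1)$, with $A>2$ chosen below. A batch containing $Z$ samples of type $\ell^+$ has gradient $\gamma(AZ-1)$ at $w=0$. As $n\to\infty$, the law of $Z$ tends to $\mathrm{Bin}(b,f)$, and we compute with this limit. Put $\nu=bf$ and $q=(1-f)^b$, so that $q\ge1-\nu$.

If $\delta>0$, take $A=1+1/\delta$. Then
$$V(0)/\gamma=(1+\delta)\nu-\delta-(1-\delta)q .$$
This increases strictly in $f$ and has a root $f_0\in(0,1)$. At the root, $\nu$ is a convex combination of $\frac12$ and $q$. Together with $q\ge1-\nu$, this forces $\frac12\le\nu\le q$. In particular $f_0\le q\le1-f_0$. Also $m=\gamma(1-\delta)q/\delta>0$, and (8) equals
$$\Big(\frac{1+\delta}{1-\delta}\Big)^2\frac{b\nu(1-f_0)}{q^2}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\Big(\frac b\nu-1\Big)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2(2b-1).$$

If $\delta=0$, then $V(0)=\gamma(1-2q)$. At its root $q=\frac12$, so $f_0\le\frac12\le\nu$. As $A\to\infty$, the mean $m$ becomes positive and (8) tends to $b/\nu-1\le2b-1$. Take $A$ large.

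In both cases $\chi>2b-1$ gives $\mu_0>\mu$.

*Step 3: the trap.* Choose a rational $f$ slightly below $f_0$, and a large $n$ with $fn\in\mathbb N$. Then $\mu_0>\mu$ still holds, and $V<0$ on some interval $[-\varepsilon,0]$, on which $\mathcal L>0$.

For $w\le x$, both sample gradients are at least $w-x$. So no step with $\eta\le1$ leaves $\mathcal X=(-\infty,x]$. Apply Lemma 4.2 with $U(w)=-w$, $u_0=0$ and $u_1=\varepsilon$. Since $\mathcal L$ is positive on $[-\varepsilon,x]$, the algorithm is trapped. ∎

### A.2 Proof of Corollary 2.3

While $\|\nabla\mathcal L\|>\epsilon$, we may take $\bar\rho=1+\sigma^2/\epsilon^2$ in (7). The hypothesis of Part 1 says exactly that $a>0$. The monotonicity of $h$ and of $sh(s)$ gives
$$h(M)\|\nabla\mathcal L\|^2\ge h\big(\sqrt{\epsilon^2+\sigma^2}\,\big)\,\epsilon^2.$$
By optional stopping, the expected hitting time is at most
$$\frac{4\mathcal L(w_0)}{a\,\eta\,\epsilon^2\,h(\sqrt{\epsilon^2+\sigma^2})}.$$

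For Part 2, use the parameters of Section A.1 with $b=1$, where $f_0=\frac12$. Replace the two losses by $\frac12(w+y)^2$ and $\frac12(w-x)^2$. Then $\mathcal L'(w)=m+w$, and the noise is bounded by $(1-f)(x+y)$. Choose $\gamma$ so that this bound equals $\sigma$.

As $f\uparrow\frac12$, with $A\to\infty$ when $\delta=0$, the ratio $m/\sigma$ tends to $\frac{1-\delta}{1+\delta}$. So we can arrange $m>\epsilon$. The gradients at $0$ are unchanged, and Step 3 applies with $\varepsilon<m-\epsilon$. ∎

## B Proof of Theorem 2.4

Put $K_0=K(w_0)$ and $\Phi=e^\top K_0^{-1}e$. On $\{\Phi\le\Phi(w_0)/p\}$ we have $\|e\|\le E_1:=E_0\sqrt{\Lambda/(\lambda p)}$. Let
$$h_0=\min\Big\{1,\frac{\gamma}{\sqrt{2\Lambda}\,E_1}\Big\}.$$
Assume for now that $\varepsilon\le1$ and that
$$\|K(w)-K_0\|\le\lambda h_0/2\quad\text{on }B(w_0,R). \tag{9}$$

At points of the ball that lie in the sublevel set, every batch gradient has norm at most $\sqrt{2\Lambda}\,\|e\|$. Hence $V=\frac1nJ^\top De$ for a diagonal $D$ with $h_0I\preceq D\preceq I$, whatever the value of $\delta$. Therefore
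$$\langle\nabla\Phi,V\rangle=\frac2n\,e^\top De+\frac2n\,e^\top K_0^{-1}(K-K_0)De\ge\frac{h_0}n\|e\|^2\ge\frac{\lambda h_0}n\,\Phi .$$

A step has length at most $\sqrt2\,\Lambda\eta\sqrt\Phi$. Along a step of length at most $1$ inside the ball, the Hessian of $\Phi$ is bounded in terms of $n,\lambda,\Lambda$ and $E_1$. So for small $\bar\eta$, the two inequalities of Lemma 4.1 hold on the part of the sublevel set inside $B(w_0,R-1)$, with $c=\lambda h_0/(2n)$ and $C=\sqrt2\,\Lambda$.

These constants do not depend on $R$ or $\varepsilon$, and $\Phi(w_0)\le E_0^2/\lambda$. We may therefore fix
$$R=1+\frac{4CE_0}{c\sqrt{\lambda p}}.$$
On this ball $\|J(w)-J(w_0)\|\le\sqrt n\,\varepsilon R$, so (9) holds once $\varepsilon$ is small. Lemma 4.1 and the bound $\mathcal L\le\Lambda\Phi/(2n)$ now give (1). ∎
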